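\documentclass[12pt,fleqn,leqno]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\calo}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\capa}{cap}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A stable transpose-free solver with three vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GMRES solves a nonsymmetric system $Ax=b$ from forward matrix-vector products (matvecs) alone, but it stores one vector for every step. We show that its standard convergence rate can be attained by a numerically stable two-term recurrence, for every matrix and with no prior knowledge of the spectrum. Let $e^{-g}<1$ be the convergence factor in the pseudospectral bound for GMRES, and let $d=\max\{1,1/g\}$. We give a randomized algorithm that uses $\wt\calo(d)$ forward matvecs, one inner product per matvec, three vectors, and $\wt\calo(d)$ scalars. It returns shifts with which Richardson's iteration converges with factor $e^{-(1-\gamma)g}$ for all right-hand sides, where $\gamma>0$ is arbitrary. Polylogarithmic precision suffices, even if the errors in all matvecs and vector operations are adversarial. The matrix may be defective, and its pseudospectrum may be nonconvex or have many components. Full GMRES cannot guarantee a better factor than $e^{-g}$. The algorithm moves the shifts toward the pseudospectrum by a walk on spheres, and uses the current shifts to measure how far they may move next.
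\end{abstract}

\section{Introduction}\label{sec:intro}

A solver for a large nonsymmetric system $Ax=b$ often sees the matrix only through a routine for $y\mapsto Ay$. Halikias, Hochstenbach, and Townsend~\cite{HHT26} study such \emph{transpose-free} (TF) algorithms. They prove that many tasks are out of their reach in the worst case, and they ask how TF methods perform on matrices with more structure. Their review also points to two practical constraints. The matvec may be inexact, as when it is a difference quotient. Storage may be scarce, which is why short recurrences such as BiCGSTAB are used in place of GMRES. This leads to the following question. Can a TF solver with a fixed number of vectors, working in finite precision, be guaranteed to converge at the rate guaranteed for GMRES?

For Hermitian positive definite matrices, the conjugate gradient method (CG) is such a solver. Greenbaum~\cite{Gre89} showed that its convergence in finite precision is governed by polynomial approximation on small intervals around the eigenvalues. For a general matrix, the counterpart of these intervals is the pseudospectrum
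\[
\Lambda_\eta=\Lambda_\eta(A)=\{z\in\C:\ \sigma_{\min}(zI-A)\le\eta\}.
\]
For a compact set $S\subset\C$, define
\begin{equation}\label{eq:green}
g_S(z)=\sup\big\{\,j^{-1}\log|q(z)|\ :\ j\ge1,\ \deg q\le j,\ \textstyle\max_S|q|\le1\,\big\}.
\end{equation}
This is the Green's function of $S$ with pole at infinity~\cite{Ran95}. Put $g=g_{\Lambda_\eta}(0)$. Then $g>0$ exactly when $\Lambda_\eta$ neither contains nor surrounds the origin, and the pseudospectral bound for the GMRES residual decays with asymptotic factor $e^{-g}$ per step~\cite{DTT98,TE05}.

We answer the question affirmatively for this rate. Let $d=\max\{1,1/g\}$ and fix $\gamma>0$. Our algorithm solves $Ax=b$ to relative error $\eps$ with
\begin{equation}\label{eq:count}
\frac{\log(1/\eps)}{(1-\gamma)\,g}+d\cdot\operatorname{polylog}(nd/\eta)
\end{equation}
forward matvecs. It stores three vectors in addition to $b$, and it works with $\log_2(1/\eps)+\operatorname{polylog}(nd/\eta)$ bits. It is told nothing about the location or shape of $\Lambda_\eta$. This is a complexity result: the logarithmic factors are large, and we do not propose the algorithm for practical use in its present form.

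Section~\ref{sec:review} reviews earlier solvers and the sources of our techniques. Section~\ref{sec:model} fixes the model and explains the mechanism. Section~\ref{sec:order} turns a measure into a stable sequence of shifts, and Section~\ref{sec:test} uses these shifts to test whether a disk avoids the pseudospectrum. Section~\ref{sec:learn} combines the two steps. Section~\ref{sec:solve} proves the main theorem and the optimality of its rate, and Section~\ref{sec:conclusions} lists open problems.

\medskip\noindent
{\bf Notation:} The matrix $A$ is complex and $n\times n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(a,r)$ and $\ol B(a,r)$ for the open and closed disks with center $a$ and radius $r$. Logarithms are natural unless a base is shown. Constants in $\calo(\cdot)$ are absolute, and $\wt\calo(\cdot)$ hides powers of logarithms and of $1/\gamma$.

\subsection{Main contributions}
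Our results are listed below and compared with earlier methods in Table~\ref{tab:comparison}.
\begin{enumerate}[leftmargin=*]
\item \textbf{A stable short recurrence attains the pseudospectral rate.} Theorem~\ref{thm:main} proves \eqref{eq:count} for every matrix with $g>0$, under adversarial errors. Besides the matvecs, the algorithm needs $\wt\calo(d\,(n+d))$ operations and stores $\calo(n)+\wt\calo(d)$ numbers. The corresponding bounds for GMRES are $\wt\calo(d^2n)$ and $\wt\calo(dn)$. The rates given by the numerical range, or by a connected set containing the eigenvalues, follow in Corollary~\ref{cor:classical}.
\item \textbf{The shifts can be learned from one inner product per matvec.} Propositions~\ref{prop:test} and~\ref{prop:potential} show that polylogarithmically many passes of a two-term recurrence reveal enough about the pseudospectrum. The coefficients of each pass are fixed in advance, so its inner products can all be communicated at once.
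\item \textbf{More storage does not improve the rate.} In Proposition~\ref{prop:sharp}, a standard argument gives an $\eta$-perturbation of a direct sum of copies of $A$ on which no Krylov method beats the factor $e^{-g}$.
\end{enumerate}

\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{P{4.2cm}P{1.5cm}P{2.4cm}P{6.4cm}}
\hline
Method & Vectors & Inner products per matvec & Scope of the finite precision guarantee\\
\hline
GMRES & $\wt\calo(d)$ & $\wt\calo(d)$ & Every matrix with $g>0$\\
CG & $\calo(1)$ & $\calo(1)$ & Hermitian positive definite matrices\\
CGS, BiCGSTAB, TFQMR & $\calo(1)$ & $\calo(1)$ & No a priori rate known to us\\
Chebyshev or Leja iteration & $\calo(1)$ & none & An enclosing set must be supplied\\
Theorem~\ref{thm:main} & $3$ & $1$ & Every matrix with $g>0$\\
\hline
\end{tabular}
\caption{TF solvers for $Ax=b$, where $d=\max\{1,1/g\}$.}
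\label{tab:comparison}
\end{table}

\section{A brief review of low-storage solvers}\label{sec:review}

\subsection{Long and short recurrences}
A TF solver may need $\Omega(n)$ matvecs even when $A$ is orthogonal~\cite{DEM26}, so some condition on the spectrum is necessary. Chen, Epperly, Mahoney, Meyer, and Urschel~\cite{CEMMU26} recently determined the TF query complexity for normal matrices with eigenvalues in a given compact set. Their upper bound is attained by GMRES~\cite{SS86}. Shah, Srivastava, and Zeng~\cite{SSZ24} obtain pseudospectral guarantees by running GMRES on a sparse random perturbation of $A$. Both approaches keep a Krylov basis. Restarting does not remove this cost. If $2A$ is the cyclic shift of order $n$ and $\eta=1/(5n)$, then the polynomial $1-(2z)^n$ shows that $g\ge n^{-1}\log2$. Yet for $b=e_1$, GMRES with any restart length below $n$ makes no progress.

The Faber--Manteuffel theorem~\cite{FM84} rules out exactly optimal short recurrences of CG type, apart from special classes of matrices. CGS~\cite{Son89}, BiCGSTAB~\cite{vdV92}, and TFQMR~\cite{Fre93} give up optimality and are built on the biconjugate gradient process. The finite precision bounds for that process~\cite{TY00} involve quantities generated by the iteration itself. Sketched GMRES~\cite{NT24} avoids full orthogonalization, and a second pass avoids storing a sketched Krylov basis~\cite{GS23}. In finite precision, these methods assume that a cheaply generated basis is not too ill conditioned.

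\subsection{Hybrid methods}
Our algorithm is closest to the hybrid methods, which estimate a set in the complex plane and then apply a polynomial that is small on it. Examples include adaptive Chebyshev iteration~\cite{Man78}, its variant based on modified moments~\cite{CGR94}, hybrid GMRES~\cite{NRT92}, and Richardson's iteration with Leja points~\cite{CR96,Rei91}. Nachtigal, Reichel, and Trefethen~\cite{NRT92} explain why such a method should aim at the pseudospectrum. The difficulty is that the estimated set may omit part of the pseudospectrum or enclose the origin. We know of no earlier hybrid method with a proven near-optimal cost for general matrices.

\subsection{Sources of the techniques}
We move mass out of disks as in Poincar\'e's balayage method. The analysis uses Muller's walk on spheres~\cite{Mul56}. The $\log^2$ bound on its length in planar domains is due to Binder and Braverman~\cite{BB12}, and we include a proof of the version we need. The approximation of a potential by the logarithm of a polynomial is a classical subject; see Yulmukhametov~\cite{Yul85}. To control all partial products, we use random halving along a matching~\cite{Phi13} and the merge-and-reduce scheme~\cite{CM96} from discrepancy theory. Norm estimation by applying a high power to a random vector goes back to Dixon~\cite{Dix83}.

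\section{Query model and potentials}\label{sec:model}

The algorithm handles vectors of length $n$ through three inexact operations. For an accuracy parameter $u\ge0$,
\begin{itemize}[nosep]
\item a matvec returns $Ay$ with an error of norm at most $u\,\|y\|$;
\item an update returns $\alpha y+\beta y'$ with an error of norm at most $u\,(|\alpha|\,\|y\|+|\beta|\,\|y'\|)$;
\item an inner product returns $y^\top y'$ with an error of at most $u\,\|y\|\,\|y'\|$.
\end{itemize}
An adversary chooses the errors and may use all random choices made so far. We treat scalar arithmetic as exact, and explain in Remark~\ref{rem:bits} why polylogarithmic precision suffices there too.

\subsection{Parameters}\label{sec:parameters}
Let $\eta,\gamma,\delta\in(0,\tfrac14]$ and $d\ge1$, where $\delta$ is the failure probability. Throughout, we assume that
\[
\|A\|\le\tfrac12,\qquad g=g_{\Lambda_\eta}(0)\ge1/d .
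\]
In particular, $0\notin\Lambda_\eta$ and $\Lambda_\eta\subset\ol B(0,\tfrac34)$. The first assumption is a scaling. Overestimating $\|A\|$ by a polynomial factor only changes $\eta$ by that factor.

Choose large absolute constants $C_1$, $C_2$, $C_3$ in this order, each large in terms of the previous ones. Set
\begin{align*}
&L=C_3\,\gamma^{-1}\log\frac{nd}{\eta\delta}, &&\Delta=\lceil C_1L^3\rceil, &&k=2^{\lceil\log_2(C_2\,dL^8)\rceil},\\
&R=(2/\eta)^{2/\gamma}, &&h=\eta/k^2, &&M=e^{14L},\qquad \eta'=\eta/(32M^2).
\end{align*}
Here $k$ is the number of shifts, and $R$ and $h$ are the largest and smallest length scales. Since $C_3$ is chosen last,
\[
n,\ d,\ \eta^{-1},\ \delta^{-1},\ R\le e^L,\qquad \gamma^{-1}\le L,\qquad k\le e^{2L},\qquad h\ge e^{-5L}.
\]
Each factor of size $e^{\calo(L)}$ below is therefore at most $e^\Delta$, which we use without comment. Finally, we assume that
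\begin{equation}\label{eq:precision}
u\le e^{-12\Delta}.
\end{equation}

\subsection{The mechanism behind the algorithm}
The function $z\mapsto\sigma_{\min}(zI-A)$ is $1$-Lipschitz. This gives the following form of the usual pseudospectral bound.

\begin{proposition}\label{prop:cauchy}
For $0<s\le\frac14$ and every polynomial $q$, we have $\|q(A)\|\le16\,s^{-2}\max_{\Lambda_s}|q|$.
\end{proposition}
\begin{proof}
Take the union of the closed squares of a grid of side $s/4$ that meet $\Lambda_{s/2}$. It lies in $\Lambda_s$ and contains $\Lambda_{s/2}$ in its interior. It has at most $16\pi/s^2$ squares, so its boundary has length at most $16\pi/s$. The resolvent has norm at most $2/s$ on the boundary. The claim follows from Cauchy's integral formula.
\end{proof}

We describe the distribution of the shifts by a probability measure $\mu$ on $\ol B(0,3R)$. Its truncated logarithmic potential is
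\[
U_\mu(z)=\int K(z-\theta)\,d\mu(\theta),\qquad K(z)=\log\max\{|z|,h\}.
\]
The kernel $K$ is subharmonic and $h^{-1}$-Lipschitz, and it is harmonic for $|z|>h$. With $\Omega=\ol B(0,6R)$,
\begin{equation}\label{eq:range}
|K(z-\theta)|\le5L\qquad\text{for } z\in\Omega,\ |\theta|\le3R.
\end{equation}
We call $\mu$ \emph{admissible} if $U_\mu\ge0$ on $\C$ and $U_\mu=0$ on $\Lambda_{\eta'}$. The uniform measure $\mu_0$ on the unit circle is admissible, and $U_{\mu_0}(z)\ge\max\{0,\log|z|\}$.

Shifts distributed like an admissible measure $\mu$ will give the convergence factor $e^{-U_\mu(0)}$, up to a small error. Our task is thus to raise the potential at the origin from $0$ to nearly $g$. To \emph{sweep} a disk $B(a,r)$ means to replace each point $\theta$ in it by the random boundary point
\begin{equation}\label{eq:sweep}
\theta'=a+r\,\frac{\xi+\alpha}{1+\ol\alpha\,\xi},\qquad \alpha=\frac{\theta-a}{r},
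\end{equation}
where $\xi$ is uniform on the unit circle. Points outside the disk do not move.

\begin{proposition}\label{prop:sweep}
Let $\mu'$ be obtained from $\mu$ by sweeping $B(a,r)\subset B(0,3R)$, where $r>h$. Then $\mu'(B(a,r))=0$ and $U_{\mu'}\ge U_\mu$ on $\C$. If $\mu$ is admissible and $\ol B(a,2r)\cap\Lambda_{\eta'}=\emptyset$, then $\mu'$ is admissible.
\end{proposition}
\begin{proof}
The map $\xi\mapsto\theta'$ is holomorphic on the closed unit disk. It sends $0$ to $\theta$ and the unit circle to the boundary of $B(a,r)$. By the mean value inequality, $\E\,K(z-\theta')\ge K(z-\theta)$. Equality holds if $|z-a|>r+h$, since $K(z-\cdot)$ is then harmonic near $\ol B(a,r)$. Under the last hypothesis, this applies to all $z\in\Lambda_{\eta'}$.
\end{proof}

The algorithm alternates between two steps. At a point where the potential is positive, the current shifts give a polynomial approximation of the resolvent. From it we estimate the radius of a disk about that point that avoids the pseudospectrum. This disk can reach beyond the region where the potential is positive, and sweeping it enlarges that region. Analytic continuation along a chain of disks is known to be severely ill conditioned~\cite{Tre20}. Here the errors do not accumulate, because we take new matvecs after every link of the chain.

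\section{Stable ordering of shifts}\label{sec:order}

A product of factors $A-\theta_jI$ can be evaluated stably if all products of consecutive factors are of moderate size. We call points $\theta_1,\dots,\theta_k$ in the support of $\mu$ \emph{balanced} for $\mu$ if
\begin{equation}\label{eq:balanced}
\Big|\sum_{i=1}^jK(z-\theta_i)-j\,U_\mu(z)\Big|\le\Delta\qquad\text{for all } z\in\Omega \text{ and } 0\le j\le k.
\end{equation}
Independent samples would give errors of order $\sqrt k$, and hence require about $\sqrt k$ digits. The next result does much better.

\begin{proposition}\label{prop:balance}
Let $\mu$ be a probability measure on $\ol B(0,3R)$. From a stream of $k^2$ independent samples of $\mu$, one can compute $k$ points that are balanced for $\mu$ with probability at least $1-e^{-3L}$. This takes $k^2L^{\calo(1)}$ operations and storage for $kL^{\calo(1)}$ scalars.
\end{proposition}
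\begin{proof}
Fix an $(h/k)$-net of $\Omega$ with $e^{\calo(L)}$ points. Moving $z$ to the net changes each value of the kernel by at most $1/k$. It therefore suffices to prove the estimates below on the net.

{\bf Step 1: Halving.} Consider an even number, at most $2k$, of points in $\ol B(0,3R)$. Build a quadtree whose leaves have side between $h/(2k)$ and $h/k$. It has $\calo(L)$ levels. Pair the points within each leaf, and pass at most one unpaired point to its parent. Every other square receives at most four points, forms at most two pairs, and passes at most one point upward. At the root, all points have been paired. We claim that
\begin{equation}\label{eq:variance}
\sum_{\text{pairs }\{\theta,\theta'\}}\big(K(z-\theta)-K(z-\theta')\big)^2=\calo(L^3)\qquad\text{for } z\in\Omega.
\end{equation}
Each pair formed in a leaf contributes at most $2/k^2$. Now consider another level, with squares of side $s$. There are $\calo(1)$ squares within distance $s$ of $z$, and by \eqref{eq:range} they contribute $\calo(L^2)$. For $l\ge1$, there are $\calo(l)$ squares whose distance from $z$ lies in $[ls,(l+1)s)$. A pair formed in one of these contributes at most $2/l^2$. Only values $l\le9R/s=e^{\calo(L)}$ occur, so these squares contribute $\calo(L)$ in total. Summing over the levels proves \eqref{eq:variance}.

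Split the points into two halves by separating each pair with an independent fair coin. By \eqref{eq:variance}, Hoeffding's inequality, and a union bound over the net, the sums of $K(z-\theta)$ over the two halves differ by $\calo(L^2)$ for all $z\in\Omega$, except with probability $e^{-6L}$.

{\bf Step 2: Thinning.} By \eqref{eq:range} and Hoeffding's inequality, the average of $K(z-\theta)$ over the $k^2$ samples is within $\calo(L^{3/2}/k)$ of $U_\mu(z)$ on $\Omega$, except with probability $e^{-6L}$. Divide the stream into $k$ batches of $k$ points and combine them along a complete binary tree. At each vertex, merge two batches, apply Step 1, and keep one half. Each of the $\log_2k$ levels changes the overall average by $\calo(L^2/k)$. Thus the average $W(z)$ over the final $k$ points satisfies $|W-U_\mu|=\calo(L^3/k)$ on $\Omega$. Only $\calo(\log k)$ batches need to be stored at a time.

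{\bf Step 3: Ordering.} Split the final points by Step 1, list one half before the other, and recurse on both halves. Let $\beta_l$ bound $|\sum K(z-\theta)-2^lW(z)|$ over $z\in\Omega$ and over the resulting blocks of length $2^l$. We may take $\beta_{\log_2k}=0$ and $\beta_l=\frac12\beta_{l+1}+\calo(L^2)$, so $\beta_l=\calo(L^2)$. Every prefix of the list is a union of at most $\log_2k$ blocks. Together with Step 2, this bounds the left side of \eqref{eq:balanced} by $\calo(L^3)$, which is at most $\Delta$ if $C_1$ is large.

We used fewer than $2k$ halvings, so the total failure probability is at most $e^{-3L}$.
\end{proof}

Suppose that $\mu$ is admissible and the shifts are balanced for it. By \eqref{eq:balanced}, a product of consecutive factors $z-\theta_l$ has modulus at most $e^{2\Delta}$ on $\Lambda_{\eta'}$. Proposition~\ref{prop:cauchy} then gives
\begin{equation}\label{eq:window}
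\Big\|\prod_{i<l\le j}(A-\theta_lI)\Big\|\le e^{3\Delta}\qquad\text{for } 0\le i\le j\le k.
\end{equation}

\section{Resolvent estimation}\label{sec:test}

We now describe the only part of the setup that touches $A$. Let $\omega_j(z)=\prod_{i\le j}(z-\theta_i)$. Draw independent standard Gaussian vectors $c,v\in\R^n$, and use the inexact operations to compute
\begin{equation}\label{eq:pass}
v_0=v,\qquad v_j\approx Av_{j-1}-\theta_jv_{j-1}\quad(1\le j<k),\qquad s_j\approx c^\top v_j\quad(0\le j<k).
\end{equation}
This needs three vectors. Only the scalars $s_j$ are kept. They define the rational function
\[
F(w)=\sum_{j=0}^{k-1}\frac{s_j}{\omega_{j+1}(w)},
\]
which is a truncated Newton expansion of $c^\top(wI-A)^{-1}v$.

We call a point $\zeta\in\Omega$ \emph{visible} if $|\zeta-\theta_j|\ge h$ for all $j$ and $|\omega_k(\zeta)|\ge e^{10\Delta}$. This can be checked from the shifts alone. For a visible point, write $F(w)=\sum_la_l\,(w-\zeta)^l$ and put $m=\lceil C_1L\rceil$. We say that the pair $(\zeta,r)$ \emph{passes the test} if
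\begin{equation}\label{eq:test}
(12r)^l\,|a_l|\le3M/\eta\qquad\text{for } 0\le l\le m.
\end{equation}

\begin{proposition}\label{prop:test}
Let $\theta_1,\dots,\theta_k$ be balanced for an admissible measure. Let $\zeta$ be visible and $0<r\le R$, and suppose that all of these are chosen before $c$ and $v$. With probability at least $1-e^{-6L}$, the following hold for every choice of the errors.
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item If $\ol B(\zeta,12r)\cap\Lambda_{\eta/2}=\emptyset$, then $(\zeta,r)$ passes the test.
\item If $(\zeta,r)$ passes the test, then $\ol B(\zeta,6r)\cap\Lambda_{\eta'}=\emptyset$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Markov's inequality, $\|c\|\,\|v\|\le M$ except with probability $n/M$. Assume this bound.

{\bf Step 1: Errors in the recurrence.} The computed vectors satisfy $v_j=(A-\theta_jI)\,v_{j-1}+f_j$ with $\|f_j\|\le4Ru\,\|v_{j-1}\|$. Suppose that $\|v_i\|\le2e^{3\Delta}\|v\|$ for $i<j$. Then \eqref{eq:window} and \eqref{eq:precision} give
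\[
\|v_j-\omega_j(A)\,v\|\le e^{3\Delta}\sum_{i\le j}\|f_i\|\le8kR\,e^{6\Delta}u\,\|v\|\le\|v\|,
\]
and hence $\|v_j\|\le2e^{3\Delta}\|v\|$. By induction these estimates hold for all $j$. It follows that
\begin{equation}\label{eq:moments}
|s_j-c^\top\omega_j(A)\,v|\le e^{7\Delta}u\le e^{-5\Delta}.
\end{equation}

{\bf Step 2: Approximation of the resolvent.} Let $|w-\zeta|\le h/k$. Since $\zeta$ is at distance at least $h$ from the shifts, $|\omega_j(w)|\ge(1-1/k)^k\,|\omega_j(\zeta)|\ge\frac14|\omega_j(\zeta)|$. By \eqref{eq:balanced} and the nonnegativity of the potential, $|\omega_j(\zeta)|\ge e^{-\Delta}$. Define
\[
P=\sum_{j=0}^{k-1}\frac{\omega_j(A)}{\omega_{j+1}(w)},\qquad N=\frac{\omega_k(A)}{\omega_k(w)}.
\]
Then $\|P\|\le4ke^{4\Delta}$ and $\|N\|\le4e^{-7\Delta}$. Summing the identity
\[
(w-z)\,\frac{\omega_j(z)}{\omega_{j+1}(w)}=\frac{\omega_j(z)}{\omega_j(w)}-\frac{\omega_{j+1}(z)}{\omega_{j+1}(w)}
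\]
over $j$ gives $(wI-A)\,P=I-N$. Thus $wI-A$ is invertible and $\|(wI-A)^{-1}-P\|\le32ke^{-3\Delta}$. With \eqref{eq:moments}, we obtain
\[
|F(w)-c^\top(wI-A)^{-1}v|\le32kMe^{-3\Delta}+4ke^{-4\Delta}\le e^{-2\Delta}.
\]
Let $X=(\zeta I-A)^{-1}$. The Taylor coefficients of the resolvent at $\zeta$ are $(-1)^lX^{l+1}$. Since $(12Rk/h)^m\le e^{9Lm}\le e^\Delta$, Cauchy's estimate on $\ol B(\zeta,h/k)$ yields
\begin{equation}\label{eq:taylor}
(12r)^l\,\big|a_l-(-1)^l\,c^\top X^{l+1}v\big|\le1\qquad\text{for } 0\le l\le m.
\end{equation}

{\bf Step 3: Norm estimates.} The real or imaginary part of a unit vector $y\in\C^n$ has norm at least $2^{-1/2}$, so $\Pr(|y^\ast v|\le t)\le2t$. For a fixed matrix $Y\ne0$, apply this with $t=M^{-1/2}$ to a leading right singular vector of $Y$. Then condition on $v$ and apply the same bound to $c$. This gives $|c^\top Yv|\ge\|Y\|/M$ except with probability $4M^{-1/2}$. Hence, except with total probability $n/M+4(m+1)M^{-1/2}\le e^{-6L}$,
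\begin{equation}\label{eq:sketch}
M^{-1}\|X^{l+1}\|\le|c^\top X^{l+1}v|\le M\,\|X^{l+1}\|\qquad\text{for } 0\le l\le m.
\end{equation}

{\bf Step 4: The two implications.} In case (a), the resolvent has norm at most $2/\eta$ on $\ol B(\zeta,12r)$. Cauchy's estimate gives $(12r)^l\|X^{l+1}\|\le2/\eta$. Now \eqref{eq:taylor} and \eqref{eq:sketch} imply \eqref{eq:test}.

In case (b), the same two inequalities give $(12r)^l\|X^{l+1}\|\le4M^2/\eta$ for $l\le m$. For $|w-\zeta|\le6r$, use
\[
(wI-A)\sum_{l=0}^m(\zeta-w)^lX^{l+1}=I-(\zeta-w)^{m+1}X^{m+1}.
\]
The sum has norm at most $8M^2/\eta$. The last term has norm at most $24\,r\,2^{-m}M^2/\eta\le\frac12$. Therefore $\|(wI-A)^{-1}\|\le16M^2/\eta<1/\eta'$, and $w\notin\Lambda_{\eta'}$.
\end{proof}

Accurate norm estimates are hard to obtain without the transpose~\cite{HHT26}, and \eqref{eq:sketch} is indeed very crude. It suffices because a radius of convergence depends only on the $m$th root of the norm of an $m$th power.

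\section{Learning the shifts}\label{sec:learn}

\subsection{The algorithm}
A \emph{grid disk} is a disk $B(a,r)$ such that $r\in[\eta/80,R]$ is a power of two, $a\in\frac r2(\mathbb Z+\mathrm i\mathbb Z)$, and $|a|\le2R$. Group these disks by their radius and by the residues of both coordinates of $a$ modulo $2r$. This gives $\calo(L)$ \emph{classes}, each consisting of disjoint disks. Sweeping a disk sends no mass into another disk of the same class.

Start from the uniform measure $\mu_0$ on the unit circle. For $t=0,\dots,\Delta-1$, perform the following round with fresh randomness.
\begin{enumerate}[leftmargin=*]
\item Compute shifts $\theta_1,\dots,\theta_k$ from $\mu_t$ by Proposition~\ref{prop:balance}.
\item Draw $k$ further samples of $\mu_t$, and list all grid disks that contain a sample. For each listed disk $B(a,r)$, draw $\Delta$ uniform points of $B(a,4r)$. Keep the first visible one, if there is any, as its test point $\zeta$.
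\item Run \eqref{eq:pass} once. Accept each listed disk that has a test point for which $(\zeta,r)$ passes \eqref{eq:test}.
\item Obtain $\mu_{t+1}$ from $\mu_t$ by sweeping the accepted disks, one class at a time.
\end{enumerate}
Finally, obtain $\mu_\ast$ from $\mu_\Delta$ by sweeping $B(0,\eta/4)$. Return the shifts computed from $\mu_\ast$ by Proposition~\ref{prop:balance}.

The measures are stored through sorted lists of the accepted disks. To sample $\mu_t$, draw a point from the unit circle and go through the earlier rounds and classes in order, applying \eqref{eq:sweep} whenever the point lies in an accepted disk. This takes $L^{\calo(1)}$ operations. Each round lists $\calo(kL)$ disks. For each of them, Step 2 takes $\calo(k\Delta)$ operations. The coefficients in \eqref{eq:test} take $\calo(km)$ operations by Horner's rule on truncated power series. In total, the algorithm uses at most $k\Delta$ matvecs, $k^2L^{\calo(1)}$ scalar operations, and storage for $kL^{\calo(1)}$ scalars.

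\subsection{Progress in one round}
Write $U_t=U_{\mu_t}$ and $D(z)=\dist(z,\Lambda_{\eta/2})$. We call $z$ \emph{active} if $|z|<R$ and $D(z)>\eta/2$. For a function $f$, let $\mathcal Pf(z)$ be the mean of $f$ on the circle of radius $D(z)/200$ about $z$ if $z$ is active, and let $\mathcal Pf(z)=f(z)$ otherwise. The algorithm does not know the operator $\mathcal P$. Nevertheless, one round achieves almost as much as one application of it.

\begin{proposition}\label{prop:round}Let $\tau=50\Delta/k$. Condition on the earlier rounds and suppose that $\mu_t$ is admissible. With probability at least $1-4e^{-3L}$, the measure $\mu_{t+1}$ is admissible and
\begin{equation}\label{eq:progress}
U_{t+1}(z)\ge\mathcal PU_t(z)-10L\tau\qquad\text{for all } z\in\C.
\end{equation}
\end{proposition}
\begin{proof}
There are at most $e^{3L}$ listed disks. Except with probability $2e^{-3L}$, the shifts are therefore balanced and the conclusions of Proposition~\ref{prop:test} hold for every test. For an accepted disk, $\ol B(a,2r)\subset\ol B(\zeta,6r)$ avoids $\Lambda_{\eta'}$. By Proposition~\ref{prop:sweep}, $\mu_{t+1}$ is admissible and $U_{t+1}\ge U_t$. This proves \eqref{eq:progress} at inactive points.

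Call a grid disk \emph{heavy} if its $\mu_t$-mass is at least $\tau$. We first show that, except with probability $2e^{-3L}$, every heavy disk is listed and has a test point. There are $\calo(L/\tau)\le e^{3L}$ heavy disks. Each fails to be listed with probability at most $e^{-k\tau}\le e^{-6L}$.

Fix a heavy disk $B(a,r)$. For every $\theta$, the mean of $K(\cdot-\theta)$ on the circle of radius $s$ about $a$ is nondecreasing in $s$. If $\theta\in B(a,r)$ and $s\ge r+h$, this mean equals $\log s$. Comparing the radii $r+h$ and $2r$, and using $U_t\ge0$, we get
\[
\max_{\ol B(a,2r)}U_t\ge\tau\log\frac{2r}{r+h}\ge\frac\tau2 .
\]
Let $J=\lceil5L\rceil$, and let $\beta_j$ be the maximum of $U_t$ on $\ol B(a,2r(1+j/J))$ for $0\le j\le J$. We have $\beta_0\ge1/k$, $\beta_J\le5L$, and $2^J>5Lk$. Hence $\beta_{j+1}\le2\beta_j$ for some $j<J$. Consider the disk of radius $2r/J$ about a point where $\beta_j$ is attained. On it, the subharmonic function $U_t$ has mean at least $\beta_j$ and maximum at most $2\beta_j$. Thus $U_t\ge\beta_j/2\ge\tau/4$ on at least a third of this disk, which is a fraction $1/(12J^2)$ of $B(a,4r)$.

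The points within distance $h$ of a shift occupy a fraction at most $kh^2/(4r)^2\le400/k^3$ of $B(a,4r)$. Any other point with $U_t(\zeta)\ge\tau/4$ is visible, because $\log|\omega_k(\zeta)|\ge k\tau/4-\Delta>10\Delta$. So a uniform point of $B(a,4r)$ is visible with probability at least $1/(500L^2)$. All $\Delta$ trials fail with probability at most $e^{-6L}$. A union bound proves the claim about heavy disks.

Now let $z$ be active and $\rho=D(z)/200$. Choose a power of two $r\in(D(z)/40,\,D(z)/20]$ and a grid disk $B=B(a,r)$ with $|a-z|<r/2$. Since $\rho$ and $h$ are at most $r/5$, we have $\ol B(z,\rho+h)\subset B$. Consequently, $K(\cdot-\theta)$ is harmonic near $\ol B(z,\rho)$ for every $\theta\notin B$.

{\bf Case 1:} $B$ is not heavy. The mass outside $B$ contributes nothing to $\mathcal PU_t(z)-U_t(z)$. By \eqref{eq:range}, the mass inside contributes at most $10L\tau$. Since $U_{t+1}\ge U_t$, we obtain \eqref{eq:progress}.

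{\bf Case 2:} $B$ is heavy. Its test point satisfies $\ol B(\zeta,12r)\subset B(z,17r)$, and $17r<D(z)$. By Proposition~\ref{prop:test}(a), $B$ is accepted. Let $\nu$ be the measure just after the class of $B$ has been swept. Then $\nu(B)=0$, so $U_\nu$ is harmonic near $\ol B(z,\rho)$. No sweep lowers the potential, and therefore
\[
U_{t+1}(z)\ge U_\nu(z)=\mathcal PU_\nu(z)\ge\mathcal PU_t(z).
\]
This proves \eqref{eq:progress} in the second case.
\end{proof}

\subsection{The number of rounds}
It remains to show that $\Delta$ applications of $\mathcal P$ are enough. This holds however complicated the pseudospectrum is, and it relies on the fact that we work in the plane.

\begin{proposition}\label{prop:potential}
With probability at least $1-e^{-L}$, the measure $\mu_\ast$ is admissible, the returned shifts are balanced for it and have modulus at least $\eta/4$, and
\begin{equation}\label{eq:final}
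U_{\mu_\ast}(0)\ge(1-\gamma)\,g+2\Delta/k.
\end{equation}
\end{proposition}
\begin{proof}
Except with probability $(4\Delta+1)\,e^{-3L}\le e^{-L}$, the conclusion of Proposition~\ref{prop:round} holds in every round and the final shifts are balanced. Fix such an outcome. Since $0\notin\Lambda_\eta$, the disk $\ol B(0,\eta/2)$ avoids $\Lambda_{\eta/2}$. The last sweep therefore preserves admissibility, removes all mass from $B(0,\eta/4)$, and gives $U_{\mu_\ast}\ge U_\Delta$.

Let $Z_0=0,Z_1,Z_2,\dots$ be an auxiliary Markov chain with transition operator $\mathcal P$. It is a walk on spheres that stops at its first inactive point. Iterating \eqref{eq:progress} gives
\begin{equation}\label{eq:iterate}
U_\Delta(0)\ge\E\,U_0(Z_\Delta)-10L\tau\Delta .
\end{equation}

We next bound the length of the walk. Put $\phi(z)=\log(4R/D(z))$. Let $z$ be active, let $a$ be a nearest point of $\Lambda_{\eta/2}$, and let $z'$ be the next state. Then
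\[
\phi(z')\ge\log\frac{4R}{|z'-a|}=\phi(z)-\log|1+\xi/200|>0,
\]
where $\xi$ is uniform on the unit circle. The variable $\log|1+\xi/200|$ has mean zero and variance $\frac12\sum_{l\ge1}l^{-2}\,200^{-2l}\ge1/80000$. Hence
\[
\E\,\phi(z')^2\ge\phi(z)^2+1/80000 .
\]
Along the walk, $D\ge\eta/4$ and so $0<\phi\le\log(16R/\eta)=\calo(L)$. The expected number of steps from any active point is thus $\calo(L^2)$. By Markov's inequality, each block of $\calo(L^2)$ steps stops the walk with conditional probability at least $\frac12$. For large $C_1$, we conclude that $Z_\Delta$ is active with probability at most $e^{-3L}$.

Finally, let $q$ have degree at most $j$ and satisfy $|q|\le1$ on $\Lambda_\eta$. The function $V=\max\{0,\,j^{-1}\log|q|\}$ is subharmonic, so $V(0)\le\E\,V(Z_\Delta)$. The set $\Lambda_\eta$ contains $\ol B(\lambda,\eta)$ for an eigenvalue $\lambda$. The maximum principle for $q(z)/(z-\lambda)^j$ outside this disk gives
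\[
V(z)\le\log\big((|z|+1)/\eta\big).
\]
We distinguish three kinds of points.
\begin{itemize}[nosep]
\item If $D(z)\le\eta/2$, then $z\in\Lambda_\eta$ and $V(z)=0$.
\item If $|z|\ge R$, then $V(z)\le\log|z|+\log(2/\eta)\le(1+\gamma/2)\,U_0(z)$ by the choice of $R$.
\item If $z$ is active, then $V(z)\le3L$.
\end{itemize}
Thus $V(0)\le(1+\gamma/2)\,\E\,U_0(Z_\Delta)+3Le^{-3L}$. Taking the supremum over $q$ and using \eqref{eq:iterate}, we find
\[
U_\Delta(0)\ge(1-\gamma/2)\,g-3Le^{-3L}-500L\Delta^2/k .
\]
Since $k\ge C_2\,dL^8$ and $\gamma g\ge1/(dL)$, we have $3Le^{-3L}+500L\Delta^2/k+2\Delta/k\le\gamma g/2$. This proves \eqref{eq:final}.
\end{proof}

\section{Linear systems}\label{sec:solve}

\subsection{Convergence in inexact arithmetic}
Extend the returned shifts periodically by $\theta_{j+k}=\theta_j$. Given $b$, we run Richardson's iteration with the inexact operations of Section~\ref{sec:model}:
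\begin{equation}\label{eq:richardson}
x_0=0,\qquad x_j\approx x_{j-1}+\theta_j^{-1}\,(b-Ax_{j-1}).
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A\in\C^{n\times n}$ with $\|A\|\le\frac12$, let $\eta,\gamma,\delta\in(0,\frac14]$, and let $d\ge1$ satisfy $g=g_{\Lambda_\eta(A)}(0)\ge1/d$. Let $L=C_3\,\gamma^{-1}\log(nd/(\eta\delta))$, and suppose that matvecs and vector operations have accuracy $u\le e^{-CL^3}$.

Given only $\eta$, $\gamma$, $\delta$, $d$, and forward access to $A$, the algorithm of Section~\ref{sec:learn} uses $\calo(dL^{11})$ matvecs, updates, and inner products, and $d^2L^{\calo(1)}$ scalar operations. It stores three vectors and $dL^{\calo(1)}$ scalars. With probability at least $1-\delta$, its shifts are such that, for every $b\in\C^n$ and every $j\ge0$, the computed iterates \eqref{eq:richardson} satisfy
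\[
\|A^{-1}b-x_j\|\le e^{CL^3}\,\big(e^{-(1-\gamma)gj}+u\big)\,\|A^{-1}b\|.
\]
\end{theorem}
\begin{proof}
Choose $C$ so that $CL^3\ge16\Delta$. Then \eqref{eq:precision} holds. The costs were counted in Section~\ref{sec:learn}, with $k=\calo(dL^8)$ and $\Delta=\calo(L^3)$. Assume the event of Proposition~\ref{prop:potential}, and write $U=U_{\mu_\ast}$.

Let $S_j(z)=\sum_{l\le j}K(z-\theta_l)-j\,U(z)$. By periodicity, $S_{pk+j}=p\,S_k+S_j$. Hence \eqref{eq:balanced} implies
\[
|S_j(z)-S_i(z)|\le\big((j-i)/k+3\big)\,\Delta\qquad\text{for } 0\le i\le j,\ z\in\Omega.
\]
We apply this at a point $z\in\Lambda_{\eta'}$, where $U(z)=0$, and at the origin, where $K(\theta_l)=\log|\theta_l|$. With \eqref{eq:final}, we get
\[
\sum_{i<l\le j}\log|1-z/\theta_l|\le-(j-i)\,\big(U(0)-2\Delta/k\big)+6\Delta\le-(1-\gamma)\,g\,(j-i)+6\Delta .
\]
Proposition~\ref{prop:cauchy} now gives
\begin{equation}\label{eq:contraction}
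\Big\|\prod_{i<l\le j}(I-A/\theta_l)\Big\|\le e^{7\Delta}\,e^{-(1-\gamma)g\,(j-i)}.
\end{equation}

Let $x=A^{-1}b$ and $y_j=x-x_j$. Since $|\theta_j|\ge\eta/4$, the computed iterates satisfy
\[
y_j=(I-A/\theta_j)\,y_{j-1}+f_j,\qquad \|f_j\|=\calo(u/\eta)\,\big(\|x\|+\|y_{j-1}\|\big).
\]
We have $\sum_{l\ge0}e^{-(1-\gamma)gl}\le3d$. Unrolling the recurrence and using \eqref{eq:contraction} yields
\[
\|y_j\|\le e^{7\Delta}e^{-(1-\gamma)gj}\,\|x\|+e^{8\Delta}u\,\big(\|x\|+\textstyle\max_{l<j}\|y_l\|\big).
\]
As $e^{8\Delta}u\le\frac13$, induction gives $\|y_j\|\le2e^{7\Delta}\|x\|$ for all $j$. Substituting this on the right shows that $\|y_j\|\le e^{16\Delta}\,(e^{-(1-\gamma)gj}+u)\,\|x\|$.
\end{proof}

Taking $u\le\frac12\,\eps\,e^{-CL^3}$ gives the count \eqref{eq:count} for fixed $\gamma$ and $\delta$. Each further right-hand side needs no setup and no inner products. The next two remarks address the input $d$ and the scalar arithmetic.

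\begin{remark}\label{rem:doubling}\rm
One need not know $d$. Run the setup for $d=1,2,4,\dots$, with failure probability $\delta/(2d)$, until the returned shifts satisfy $\log|\omega_k(0)|\ge2k/d$. By \eqref{eq:balanced} and \eqref{eq:final}, this happens at the latest when $d\ge4/g$. If we stop with $d\ge1/g$, the theorem applies. If we stop with $d<1/g$, then admissibility and balance still hold, since their proofs used only $0\notin\Lambda_\eta$. The stopping rule gives $U(0)\ge1/d+2\Delta/k$. The proof above then yields the factor $e^{-1/d}<e^{-g}$.
\end{remark}

\begin{remark}\label{rem:bits}\rm
The scalars of the setup need only $\calo(L^3)$ bits. First, rounding a sample by $e^{-\Delta}$ after a sweep changes the potential by at most $e^{-\Delta}/h$. Over the $\calo(L\Delta)$ swept classes, these changes add up to less than $1/k$. Admissibility and \eqref{eq:progress} then hold up to this amount, which is absorbed by the slack in the constants. Second, consider Horner's rule $F_j=(s_j+F_{j+1})/(w-\theta_{j+1})$, with $F_k=0$ and $F_0=F$, at a visible point. By \eqref{eq:balanced}, every $F_j$ is of size $e^{\calo(\Delta)}$ on $\ol B(\zeta,h/k)$. An error in $F_j$ enters $F$ with the factor $1/\omega_j(w)$, whose modulus is at most $4e^\Delta$. So $\calo(\Delta)$ bits preserve \eqref{eq:taylor}. Finally, the thresholds for visibility and for \eqref{eq:test} have slack, and rounding $c$ and $v$ is an error of the kind already allowed in \eqref{eq:pass}.
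\end{remark}

Convergence bounds for GMRES are also commonly stated in terms of a set containing the numerical range or the eigenvalues. The theorem recovers these rates as well.

\begin{corollary}\label{cor:classical}
Let $S$ be a compact connected set with more than one point and $g_S(0)>0$. Suppose that $\|A\|\le\frac12$ and $\|(zI-A)^{-1}\|\le\kappa/\dist(z,S)$ for $z\notin S$. Then Theorem~\ref{thm:main} applies with
\[
d=\max\{1,\,2/g_S(0)\},\qquad \eta=\min\big\{\tfrac14,\ \gamma^2g_S(0)^2\diam(S)/(4\kappa)\big\},
\]
and its convergence factor is at most $e^{-(1-2\gamma)\,g_S(0)}$.
\end{corollary}
\begin{proof}
Let $\Psi(w)=\capa(S)\,w+\calo(1)$ map $|w|>1$ conformally onto the unbounded component of $\C\setminus S$, so that $g_S(\Psi(w))=\log|w|$. For $a\in S$, the function $\capa(S)/(\Psi(1/w)-a)$ is univalent and normalized in the unit disk. Koebe's growth theorem gives
\[
|\Psi(w)-a|\ge\capa(S)\,(|w|-1)^2/|w|\ge\capa(S)\,\log^2|w| .
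\]
Since $\capa(S)\ge\diam(S)/4$~\cite{Ran95}, we have $g_S(z)^2\le4\dist(z,S)/\diam(S)$ for all $z$. Every point of $\Lambda_\eta$ is within distance $\kappa\eta$ of $S$, so $g_S\le\gamma\,g_S(0)$ on $\Lambda_\eta$. Rescaling the polynomials in \eqref{eq:green} now shows that $g\ge(1-\gamma)\,g_S(0)$.
\end{proof}

The resolvent condition holds with $\kappa=1$ if $S$ contains the numerical range. If $A$ is diagonalizable and $S$ contains its eigenvalues, it holds with $\kappa$ equal to the condition number of an eigenvector matrix. In both cases $\kappa$ enters the cost only through its logarithm. In particular, the optimal matvec counts proved in~\cite{CEMMU26} for spectra that avoid a sector are attained with three vectors, up to polylogarithmic factors.

\subsection{Optimality of the rate}
GMRES can converge faster than the pseudospectral bound on a particular system. No faster rate, however, holds uniformly over small perturbations of copies of $A$.

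\begin{proposition}\label{prop:sharp}
For every $t\ge1$, there are a matrix $\wt A$ within distance $\eta$ of a direct sum of at most $2t+1$ copies of $A$ and a unit vector $y$ such that
\[
\|p(\wt A)\,y\|\ge e^{-gt}\qquad\text{whenever } \deg p\le t \text{ and } p(0)=1.
\]
\end{proposition}
\begin{proof}
Let $p_\ast$ minimize $\max_{\Lambda_\eta}|p|$ among these polynomials, and let $\beta$ be the minimum. By \eqref{eq:green}, $\beta\ge e^{-gt}$. The characterization of best uniform approximations~\cite{RS61} provides at most $2t+1$ points $\lambda_i\in\Lambda_\eta$ with $|p_\ast(\lambda_i)|=\beta$, and weights $w_i>0$ with sum $1$, such that
\[
\textstyle\sum_iw_i\,\ol{p_\ast(\lambda_i)}\,\lambda_i^{\,l}=0\qquad\text{for } 1\le l\le t.
\]
Thus $p_\ast$ also minimizes $\sum_iw_i\,|p(\lambda_i)|^2$, with minimum $\beta^2$. For each $i$, choose $E_i$ with $\|E_i\|\le\eta$ such that $A+E_i$ has a unit eigenvector $y_i$ with eigenvalue $\lambda_i$. Set $\wt A=\bigoplus_i(A+E_i)$ and $y=\bigoplus_i\sqrt{w_i}\,y_i$. Then $\|p(\wt A)\,y\|^2=\sum_iw_i\,|p(\lambda_i)|^2\ge\beta^2$.
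\end{proof}

Taking $y$ as the right-hand side bounds the residual of every Krylov method from below. Taking $y$ as the solution does the same for the error. On the other hand, $\Lambda_s(\wt A)\subset\Lambda_{\eta+s}(A)$, and $g_{\Lambda_{\eta+s}(A)}(0)\to g$ as $s\to0$. After rescaling, Theorem~\ref{thm:main} therefore applies to all such matrices with a factor arbitrarily close to $e^{-g}$.

Leaving the class of Krylov methods gains at most a constant. By~\cite[Thm.~1.7]{CEMMU26} and \eqref{eq:green}, a randomized TF algorithm that reaches relative residual $\eps$ with probability $\frac23$ for all normal matrices with spectrum in $S$ needs $\Omega(\lfloor\log(1/\eps)/g_S(0)\rfloor)$ matvecs. This holds even with exact arithmetic and unlimited storage.

\section{Conclusions}\label{sec:conclusions}
The pseudospectral convergence rate of GMRES requires neither a stored Krylov basis nor exact arithmetic. A two-term recurrence attains it for every matrix, after a setup that costs $\wt\calo(d)$ forward matvecs. This is consistent with the Faber--Manteuffel theorem, since the iterates minimize no norm. It gives general matrices a guarantee of the kind that finite precision CG has in the positive definite case.

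Several questions remain. Our setup costs $\calo(dL^{11})$ matvecs and uses $\calo(L^3)$ bits. Can these be reduced to $\calo(dL)$ and $\calo(L)$, so that the guarantee becomes meaningful in double precision? Do Leja points satisfy a bound like \eqref{eq:balanced} on arbitrary pseudospectra? Is there a deterministic algorithm with the same guarantee for a single right-hand side? Finally, it remains open whether any Lanczos-type method, such as TFQMR or BiCGSTAB, has a comparable guarantee in finite precision.

\footnotesize
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{BB12} I.~Binder and M.~Braverman. The rate of convergence of the walk on spheres algorithm. \emph{Geom. Funct. Anal.}, 22, 2012.
\bibitem{CGR94} D.~Calvetti, G.~H. Golub, and L.~Reichel. An adaptive Chebyshev iterative method for nonsymmetric linear systems based on modified moments. \emph{Numer. Math.}, 67, 1994.
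\bibitem{CR96} D.~Calvetti and L.~Reichel. Adaptive Richardson iteration based on Leja points. \emph{J. Comput. Appl. Math.}, 71, 1996.
\bibitem{CM96} B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms}, 21, 1996.
\bibitem{CEMMU26} C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
\bibitem{DEM26} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{Dix83} J.~D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM J. Numer. Anal.}, 20, 1983.
\bibitem{DTT98} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.}, 40, 1998.
\bibitem{FM84} V.~Faber and T.~Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. \emph{SIAM J. Numer. Anal.}, 21, 1984.
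\bibitem{Fre93} R.~W. Freund. A transpose-free quasi-minimal residual algorithm for non-Hermitian linear systems. \emph{SIAM J. Sci. Comput.}, 14, 1993.
\bibitem{Gre89} A.~Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.}, 113, 1989.
\bibitem{GS23} S.~G\"uttel and M.~Schweitzer. Randomized sketching for Krylov approximations of large-scale matrix functions. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023.
\bibitem{HHT26} D.~Halikias, M.~E. Hochstenbach, and A.~Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
\bibitem{Man78} T.~A. Manteuffel. Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration. \emph{Numer. Math.}, 31, 1978.
\bibitem{Mul56} M.~E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. \emph{Ann. Math. Statist.}, 27, 1956.
\bibitem{NRT92} N.~M. Nachtigal, L.~Reichel, and L.~N. Trefethen. A hybrid GMRES algorithm for nonsymmetric linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
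\bibitem{NT24} Y.~Nakatsukasa and J.~A. Tropp. Fast and accurate randomized algorithms for linear systems and eigenvalue problems. \emph{SIAM J. Matrix Anal. Appl.}, 45, 2024.
\bibitem{Phi13} J.~M. Phillips. $\eps$-samples for kernels. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2013.
\bibitem{Ran95} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Rei91} L.~Reichel. The application of Leja points to Richardson iteration and polynomial preconditioning. \emph{Linear Algebra Appl.}, 154--156, 1991.
\bibitem{RS61} T.~J. Rivlin and H.~S. Shapiro. A unified approach to certain problems of approximation and minimization. \emph{J. Soc. Indust. Appl. Math.}, 9, 1961.
\bibitem{SS86} Y.~Saad and M.~H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. \emph{SIAM J. Sci. Statist. Comput.}, 7, 1986.
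\bibitem{SSZ24} R.~Shah, N.~Srivastava, and E.~Zeng. Sparse pseudospectral shattering. arXiv:2411.19926, 2024; revised 2026.
\bibitem{Son89} P.~Sonneveld. CGS, a fast Lanczos-type solver for nonsymmetric linear systems. \emph{SIAM J. Sci. Statist. Comput.}, 10, 1989.
\bibitem{TY00} C.~H. Tong and Q.~Ye. Analysis of the finite precision bi-conjugate gradient algorithm for nonsymmetric linear systems. \emph{Math. Comp.}, 69, 2000.
\bibitem{Tre20} L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 60, 2020.
\bibitem{TE05} L.~N. Trefethen and M.~Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.
\bibitem{vdV92} H.~A. van der Vorst. Bi-CGSTAB: A fast and smoothly converging variant of Bi-CG for the solution of nonsymmetric linear systems. \emph{SIAM J. Sci. Statist. Comput.}, 13, 1992.
\bibitem{Yul85} R.~S. Yulmukhametov. Approximation of subharmonic functions. \emph{Anal. Math.}, 11, 1985.
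\end{thebibliography}

\end{document}
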